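\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}
\journal{~}
\begin{document}
\begin{frontmatter}
\title{The exact recovery threshold of individual-heterogeneous mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In an individual-heterogeneous mixture, every observation is an unknown positive multiple of its cluster center plus noise. The known exact recovery guarantee for this model deteriorates polynomially in the ratio of the largest to the smallest scale, in the condition number of the centers, and in their incoherence. For heteroskedastic sub-Gaussian noise, we give a polynomial-time algorithm whose guarantee involves none of these quantities, contains the known guarantee, and has a better dependence on the number of clusters. For Gaussian noise, under regularity conditions, we then determine the sharp threshold. It is an explicit function of the centers and of the whole profile of scales, it is valid in every dimension, and it is attained in polynomial time. Enlarging some of the scales turns out to lower the cost of high dimensionality.
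\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
A basic question about a clustering model is how far apart the clusters must be before every label can be recovered. For the classical Gaussian mixture model (GMM) the answer is now quite precise. Spectral clustering is optimal in moderate dimension \citep{loffler}. The sharp threshold in arbitrary dimension was found in \citep{ndaoud} for two components and in \citep{chenyang} for slowly many components. Very recently, \citep{chenyang26} refined it for unequal cluster sizes and up to $c\log n$ components. With many clusters, low-degree lower bounds point to a gap between statistical and computational limits \citep{egv24,egv25,cv26}.

All of these works give the observations of one cluster the same mean. In many data sets the observations share only a direction, and their intensities differ. For networks this effect is described by the degree-corrected block model \citep{karrer}, whose minimax risk depends on the entire degree sequence \citep{gao}. Degree correction has also been studied for tensors \citep{huwang} and for latent class models \citep{lyu}. Qing \citep{qing} introduced the mixture version, the individual-heterogeneous sub-Gaussian mixture model (Ih-GMM), and proved that a spectral method based on the hollowed Gram matrix recovers all labels.

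The theorem of \citep{qing} needs linearly independent and incoherent centers. Its condition on the squared separation grows like the eighth power of the ratio between the largest and the smallest scale, so it is weakest in the situation for which the model was designed. Lower bounds and sharp phase transitions are listed there as open problems. This paper removes these restrictions and locates the phase transition. Our contributions are the following.

\begin{itemize}
\item \emph{Exact recovery under arbitrary heterogeneity.} Theorem~\ref{thm:general} holds for all scales, centers, dimensions and numbers of clusters. Its condition follows from that of \citep[Theorem~1]{qing} and can only improve when a scale is increased. For balanced clusters, isotropic noise and low dimension, it reduces the factor $K$ in the squared separation to $\sqrt K$.
\item \emph{The sharp threshold.} For Gaussian noise we define an explicit overlap index $\gamma$. Under Assumption~\ref{ass:main}, a polynomial-time algorithm recovers all labels when $\gamma\le1-\epsilon$ (Theorem~\ref{thm:sharp}).
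\item \emph{A matching local lower bound.} When $\gamma\ge1+\epsilon$, every estimator fails with probability tending to one somewhere in a vanishing neighborhood of the given model (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:er} states the results and compares them with earlier work, and Section~\ref{sec:con} concludes. All proofs are in the appendices.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $[m]=\{1,\dots,m\}$. For a matrix $F$, $\Pi_F$ is the orthogonal projector onto its column space $\operatorname{col}(F)$, and $F_A$ consists of the columns indexed by $A$. The letters $C,C_0,C_2$ denote absolute constants, and $C$ may change from line to line. We write $a\lesssim b$ for $a\le Cb$ and $a\gg b$ for $a/b\to\infty$.

\section{The Individual-heterogeneous sub-Gaussian Mixture Model}\label{sec:model}
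We observe $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ with
\begin{align}
x_i=m_i+\varepsilon_i,\qquad m_i=\omega_i\theta_{z_i},\qquad i\in[n].
\end{align}
The labels $z_i\in[K]$, the scales $\omega_i>0$ and the centers $\Theta=[\theta_1,\dots,\theta_K]$ are unknown, and $K\ge2$ is known. Write $X=P+E$ with $P=[m_1,\dots,m_n]$. The noise vectors are independent and satisfy
\begin{align}\label{eq:subg}
\mathbb E\exp\langle v,\varepsilon_i\rangle\le\exp(\sigma^2\|v\|^2/2)\qquad\text{for all }v\in\mathbb R^p .
\end{align}
Their laws may differ, and their coordinates may be dependent. The noise in \citep{qing} has independent centered entries of sub-Gaussian norm at most $\eta$, so it satisfies \eqref{eq:subg} with $\sigma=C\eta$. We measure anisotropy by
\[
\chi=\sigma^{-2}\max_{i}\min_{s\in\mathbb R}\|\operatorname{Cov}(\varepsilon_i)-sI_p\|\in[0,1].
\]
Thus $\chi=0$ whenever $\operatorname{Cov}(\varepsilon_i)=\sigma_i^2I_p$, however the $\sigma_i$ vary.

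Let $\mathcal C_k=\{i:z_i=k\}$ and $n_k=|\mathcal C_k|$. Let $n_{\min}$ and $n_{\max}$ be the extreme cluster sizes, and put $\beta=Kn_{\min}/n$. The loss $\ell(\hat z,z)$ counts the wrong labels after the best permutation of $[K]$. Exact recovery means $\ell(\hat z,z)=0$.

Multiplying $\theta_k$ by a positive constant and dividing the scales in $\mathcal C_k$ by it leaves the model unchanged. \emph{We therefore normalize so that $\omega_i\ge1$ for all $i$.} The results hold for every such normalization. For $A\subseteq[n]$ put
\[
\tilde n_k(A)=\sum_{i\in A\cap\mathcal C_k}\omega_i^2,\qquad \tilde n_k=\tilde n_k([n]),\qquad \tilde n=\min_k\tilde n_k .
\]
Define $\bar n$ like $\tilde n$, but with the three largest terms of each sum omitted. If $n_{\min}\ge4$, then $\bar n\ge n_{\min}-3\ge n_{\min}/4$.

\section{Clustering Algorithms}\label{sec:alg}
We first explain how to compare noiseless observations. We then reduce the dimension so that the same comparison works on the data.

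\subsection{Ideal Case}
For $0\le\delta\le1$ define
\[
\rho_\delta(y,y')=\min_{|t|\le\delta}\|(1+t)y-(1-t)y'\| .
\]
Here $\rho_0$ is the Euclidean distance, and $\rho_1$ is twice the distance from the origin to the segment between $y$ and $-y'$.

\begin{lem}\label{lem:rho}
\begin{itemize}
\item[(i)] $\rho_1(sy,s'y)=0$ for all $s,s'>0$.
\item[(ii)] $\|sy-s'y'\|\ge\frac{s+s'}2\rho_1(y,y')$ for $s,s'\ge0$. Hence $\rho_\delta(sy,s'y')\ge\rho_1(y,y')$ for $s,s'\ge1$.
\item[(iii)] $|\rho_\delta(y+\xi,y'+\xi')-\rho_\delta(y,y')|$ is at most $2\max\{\|\xi\|,\|\xi'\|\}$ and at most $(1+\delta)(\|\xi\|+\|\xi'\|)$.
\end{itemize}
\end{lem}

So $\rho_1(m_i,m_j)$ vanishes within a cluster. Between clusters it is at least the \emph{ray separation}
\[
\Delta_*=\min_{k\ne l}\rho_1(\theta_k,\theta_l).
\]
For nonzero centers, $\Delta_*>0$ exactly when the centers point in distinct directions. For centers of equal norm, $\Delta_*$ equals the usual separation $\Delta=\min_{k\neq l}\|\theta_k-\theta_l\|$.

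Single linkage stopped at $K$ groups returns the true partition whenever every within-cluster dissimilarity is smaller than every between-cluster one. It therefore recovers $z$ from $P$ if $\Delta_*>0$. By (iii), noise perturbs $\rho_1$ by an amount that does not depend on the scales.

\subsection{Real Case}
For disjoint $A,B\subseteq[n]$, regard
\[
\Pi_{X_A}X_BX_B^\top\Pi_{X_A}
\]
as an operator on $\operatorname{col}(X_A)$. Let the columns of $Q(A,B)$ be its leading $\min\{K,\operatorname{rank}X_A\}$ orthonormal eigenvectors. In words, we project one part of the sample onto the span of another and then run PCA. The first projection brings the dimension down to at most $n$, and this takes the place of diagonal deletion.

\begin{algorithm}[!ht]
\caption{Ray linkage}\label{alg:one}
\begin{algorithmic}[1]
\Require $X$, $K$, number of rounds $M$.
\State Set $\hat\rho_{ij}=0$ for all $i\ne j$.
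\For{each of $M$ rounds}
\State Put each index independently and uniformly into $A$, $B$ or $H$. Let $Q=Q(A,B)$.
\For{$\Pi\in\{I_p,QQ^\top\}$ and all distinct $i,j,i',j'\in H$}
\State Let $\Psi$ be the orthogonal projector onto $\operatorname{span}(\Pi x_{i'},\Pi x_{j'})$.
\State $\hat\rho_{ij}\gets\max\{\hat\rho_{ij},\rho_1(\Psi x_i,\Psi x_j)\}$.
\EndFor
\EndFor
\State Return the $K$ groups found by single linkage on $(\hat\rho_{ij})$.
\end{algorithmic}
\end{algorithm}

Two observations from the same cluster are close under every projection that is independent of them. Because Algorithm~\ref{alg:one} takes a maximum, one good projection is enough to separate two observations from different clusters.

For the sharp constant we put most of the sample into $A$, and we denoise the held-out points before comparing them. From now on, $\delta=1/\log n$.

\begin{algorithm}[!ht]
\caption{Ray linkage with local averaging}\label{alg:two}
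\begin{algorithmic}[1]
\Require $X$, $K$, a fraction $\pi$, a radius $h$.
\State Set $\hat\rho_{ij}=0$ for all $i\ne j$.
\For{each of $M=\lceil3\pi^{-2}\log n\rceil$ rounds}
\State Put each index independently into $A$, $B$, $H$ with probabilities $1-2\pi$, $\pi$, $\pi$.
\State Let $y_i=Q(A,B)^\top x_i$ for $i\in H$. Join $i,j\in H$ by an edge if $\rho_\delta(y_i,y_j)\le h$.
\State Let $\bar y_i$ be the average of the $y_j$ over the connected component of $i$.
\State $\hat\rho_{ij}\gets\max\{\hat\rho_{ij},\rho_1(\bar y_i,\bar y_j)\}$ for all distinct $i,j\in H$.
\EndFor
\State Return the $K$ groups found by single linkage on $(\hat\rho_{ij})$.
\end{algorithmic}
\end{algorithm}

Both algorithms use the data only through $X^\top X$. They take $O(n^2p+Mn^4)$ and $O(n^2p+Mn^3)$ operations, respectively.

Several ingredients are known. Learning a projection on one part of the sample and applying it to another appears in \citep{mcsherry,srivastava}. PCA followed by distance-based grouping appears in \citep{vempala,egv25}. Maximizing a dissimilarity over directions supplied by other data vectors is in the spirit of \citep{bunea}.

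\section{Exact Recovery}\label{sec:er}
Our first theorem covers the whole sub-Gaussian model.

\begin{thm}\label{thm:general}
There are absolute constants $C_0,C$ with the following property. Assume \eqref{eq:subg} and $n_{\min}\ge4$. Let $\alpha\in(0,1/2]$, $L=\log(n/\alpha)$ and $L_K=L+\sqrt{KL}$. If
\begin{align}\label{eq:main}
\frac{\Delta_*^2}{\sigma^2}\ge C\min\left\{L+\sqrt{pL},\ \ L_K+\sqrt{\frac{pL_K}{\bar n}}+\frac{\sqrt{np}+\chi n}{\bar n}\right\},
\end{align}
then Algorithm~\ref{alg:one} with $M=\lceil C_0L\rceil$ satisfies $\ell(\hat z,z)=0$ with probability at least $1-\alpha$.
\end{thm}

The algorithm needs no knowledge of the noise. The centers may be linearly dependent, and $p$ may be smaller than $K$. The scales enter \eqref{eq:main} only through $\bar n$, which is nondecreasing in each of them.

To compare with \citep{qing}, we drop the normalization for a moment. Let $R=\omega_{\max}/\omega_{\min}$, $\tau=n_{\max}/n_{\min}$ and $d=\max\{n,p\}$. Let $\kappa=\sigma_1(\Theta)/\sigma_K(\Theta)$ be the condition number of $\Theta$, and let $\mu\ge1$ be the incoherence parameter of $P$ defined there. Theorem~1 of \citep{qing} gives exact recovery with probability $1-O(d^{-10})$ when
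\begin{gather}
\frac{\omega_{\min}^2\Delta^2}{\eta^2}\gg\frac{K\log d}{\beta}\max\left\{\kappa^4R^3\tau\sqrt{\frac{\mu Kpn_{\max}}{n^2}},\ \kappa^8R^8\tau^3\mu\frac{Kn_{\max}}n\right\},\label{eq:q1}\\
np\gg\mu^2\tau^4\kappa^8R^8K^2\log^4d,\qquad p\gg\mu\tau^4\kappa^8R^8K\log^2d,\qquad n^3\gg\mu\tau^4\kappa^8R^{14}\beta^{-2}K^3n_{\max}.\label{eq:q2}
\end{gather}

\begin{cor}\label{cor:qing}
In the setting of \citep{qing}, the conclusion of Theorem~\ref{thm:general} holds if $n_{\min}\ge4$ and
\begin{align}\label{eq:cor}
\frac{\omega_{\min}^2\Delta^2}{\kappa^2\eta^2}\ge C\left[L+\min\left\{\sqrt{pL},\ \sqrt{KL}+\sqrt{\frac{KpL}{\beta n}}+\frac K\beta\Big(\sqrt{\frac pn}+\chi\Big)\right\}\right].
\end{align}
For $\alpha=d^{-10}$, both requirements follow from \eqref{eq:q1} and \eqref{eq:q2}.
\end{cor}

The factor $\kappa$ appears in \eqref{eq:cor} only to convert $\Delta_*$ into $\Delta$.

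We now turn to the sharp threshold. Put
\[
S=PP^\top=\sum_k\tilde n_k\theta_k\theta_k^\top,\qquad T=S(S+p\sigma^2I_p)^{-1},\qquad \|v\|_T=\|T^{1/2}v\| .
\]
The matrix $T$ shrinks the directions that the sample is too small to learn.

\begin{defin}
The effective means and the effective ray separation are
\[
u_i=\sigma^{-1}T^{1/2}m_i,\qquad \Lambda=\sigma^{-1}\min_{k\ne l}\rho_1(T^{1/2}\theta_k,T^{1/2}\theta_l).
\]
Let $N_i$ be the number of $j\in\mathcal C_{z_i}$ with $|\log(\omega_j/\omega_i)|\le\delta$. The \emph{overlap index} is
\begin{align}\label{eq:gamma}
\gamma=\max_{z_i\ne z_j}\frac{\sqrt{2\log N_i}+\sqrt{2\log N_j}}{\rho_\delta(u_i,u_j)} .
\end{align}
\end{defin}

The $N_i$ observations with nearly the same mean as $x_i$ form a cloud of radius about $\sqrt{2\log N_i}$ around $u_i$. Roughly, $\gamma<1$ says that clouds from different clusters do not meet. Below, $n\to\infty$ and all model parameters may depend on $n$.

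\begin{assum}\label{ass:main}
The noise is $\varepsilon_i\sim\mathcal N(0,\sigma^2I_p)$, and
\begin{itemize}
\item[(a)] $\log\omega_{\max}=O(\log^2n)$ and $\max_i\omega_i^2/\tilde n_{z_i}=o(1/\log n)$;
\item[(b)] $\Lambda^2\gg K+n/\tilde n+\log\log n$.
\end{itemize}
\end{assum}

Part (a) allows superpolynomial scale ratios, but excludes a single observation that dominates its cluster. Part (b) holds if $\Lambda^2\gg K/\beta+\log\log n$. At the usual exact recovery scale $\Lambda^2\asymp\log n$, it allows $K/\beta=o(\log n)$. There is no condition on $p$.

\begin{thm}\label{thm:sharp}
Fix $\epsilon\in(0,1)$, $\pi\in(0,\epsilon/8]$ and $C_1\ge20$. If Assumption~\ref{ass:main} holds and $\gamma\le1-\epsilon$, then Algorithm~\ref{alg:two} with $h=C_1\sigma\sqrt{K+\log\log n}$ satisfies $\mathbb P(\ell(\hat z,z)=0)\to1$.
\end{thm}

Since $C_1$ is arbitrary, $\sigma$ needs to be known only up to a constant factor.

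For the converse, set $\epsilon_n=(\sqrt K+\sqrt\Lambda)/\max\{\Lambda,\sqrt p\}$, which tends to zero under Assumption~\ref{ass:main}. Let $\mathscr U$ be the set of models obtained from the given one by
\begin{itemize}
\item multiplying each $\omega_i$ by a factor in $[e^{-3\delta},e^{3\delta}]$;
\item replacing $\Theta$ by $\Gamma\Theta$, where $\Gamma\in\mathbb R^{p\times p}$ satisfies $\big|\|\Gamma v\|-\|v\|\big|\le\epsilon_n\|v\|$ on $\operatorname{col}(\Theta)$;
\item permuting the observations.
\end{itemize}
Up to rotations and permutations, $\mathscr U$ is a vanishing neighborhood of the model.

\begin{thm}\label{thm:lower}
Fix $\epsilon\in(0,1)$ and let Assumption~\ref{ass:main} hold.
\begin{itemize}
\item[(i)] If $\gamma\ge1+\epsilon$, then $\sup_{\hat z}\inf_{\mathscr U}\mathbb P(\ell(\hat z,z)=0)\to0$. The supremum is over all estimators, including those that know $\mathscr U$.
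\item[(ii)] Suppose that $\gamma\le1-\epsilon$ and that the smallest angle $\varphi$ between two of the vectors $T^{1/2}\theta_k$ satisfies $\varphi\gg1/\log n$. Then, for $\pi\le\epsilon/16$, the conclusion of Theorem~\ref{thm:sharp} holds uniformly over $\mathscr U$.
\end{itemize}
\end{thm}

Under the angle condition, the best worst-case probability of exact recovery over $\mathscr U$ thus drops from one to zero at $\gamma=1$. For orthogonal centers, which are used in the simulations of \citep{qing}, the threshold has a closed form.

\begin{cor}\label{cor:orth}
Let the noise be $\mathcal N(0,\sigma^2I_p)$, let Assumption~\ref{ass:main}(a) hold, and let $K+n/\tilde n=o(\log n)$. Suppose that the centers are orthogonal with norm $\Delta/\sqrt2$, that $\max_k\tilde n_k=(1+o(1))\tilde n$, and that two clusters each contain $n^{1-o(1)}$ observations with $\omega_i\le e^\delta$. Put
\begin{align}\label{eq:cutoff}
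\bar\Delta^2=4\sigma^2\log n\left(1+\sqrt{1+\frac{p}{\tilde n\log n}}\right),
\end{align}
and let $\Delta=c\bar\Delta$ for a fixed $c>0$. If $c>1$, then Algorithm~\ref{alg:two}, with $h$ as above and a small fixed $\pi$, achieves exact recovery with probability tending to one, uniformly over $\mathscr U$. If $c<1$, then the conclusion of Theorem~\ref{thm:lower}(i) holds.
\end{cor}

\subsection{Comparison with Prior Work}
Table~\ref{tab:comp} lists the closest results. We discuss the differences below.

\begin{table}[!ht]
\centering\footnotesize
\caption{Exact recovery conditions for clusters of equal size, with $\omega_{\min}=1$ and unit noise level.}\label{tab:comp}
\begin{tabular}{@{}llll@{}}
\toprule
Work&Model&Main restrictions&Condition\\
\midrule
\citep{chenyang,chenyang26}&Classical GMM&$R=1$, $K\le c\log n$&$\Delta^2\ge(4+\epsilon)\log n\,\big(1+\sqrt{1+Kp/(n\log n)}\big)$ (sharp)\\
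\citep{lyu}&Binary, with scales&$R,\kappa,\mu=O(1)$, $p\gtrsim n$&$\Delta^2\gtrsim K^2\sqrt{p/n}\,\log p$\\
\citep{qing}&Ih-GMM&$R,\kappa,\mu=O(1)$, $p\gg K\log^2d$&$\Delta^2\gg K(1+\sqrt{p/n})\log d$\\
Theorem~\ref{thm:general}&Ih-GMM&$n\ge4K$&$\Delta_*^2\gtrsim\log n+\sqrt{K(1+p/n)\log n}+K(\sqrt{p/n}+\chi)$\\
Theorems~\ref{thm:sharp}, \ref{thm:lower}&Ih-GMM&Assumption~\ref{ass:main}&$\gamma\le1-\epsilon$ (sharp)\\
\bottomrule
\end{tabular}
\end{table}

\begin{description}
\item[\normalfont\emph{The effect of heterogeneity:}] With equal clusters and $\omega_i\equiv1$ we have $\tilde n=n/K$, and \eqref{eq:cutoff} is the cutoff of \citep{chenyang}. If the scales are spread evenly over $[1,R]$ for a fixed $R$, then $\tilde n\sim(R^2+R+1)n/(3K)$. The true threshold then decreases in $R$, whereas \eqref{eq:q1} grows like $R^8$.

\item[\normalfont\emph{Optimality of Theorem~\ref{thm:general}:}] If $K+n/\bar n=O(\log n)$ and $\alpha=1/n$, then \eqref{eq:main} holds once $\Delta_*^2$ exceeds a large multiple of $\sigma^2(\log n+\sqrt{p\log n/\bar n})$. This is the order of \eqref{eq:cutoff}, because $\bar n\sim\tilde n$ under Assumption~\ref{ass:main}(a).

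\item[\normalfont\emph{Dependence on $K$:}] For balanced clusters and $\chi=0$, Theorem~\ref{thm:general} needs a squared separation of at most $\min\{\sqrt p,\sqrt K+K\sqrt{p/n}\}$, up to logarithms. This is polynomially better than \eqref{eq:q1} when $K$ and $n/p$ are powers of $n$. It is the rate obtained in \citep{egv25} for the classical GMM, where it matches low-degree lower bounds if $n\le pK$. For $n\gg pK$, better rates are known for some classical mixtures \citep{cv26}, and we do not claim an optimal dependence on $K$ there.

\item[\normalfont\emph{Geometry of the centers:}] For $\omega_i\equiv1$, the condition of \citep{chenyang26} is stated in terms of $\|v\|^4/(\|v\|^2+p\sigma^2(n_k^{-1}+n_l^{-1}))$, where $v=\theta_k-\theta_l$. By the Cauchy--Schwarz inequality this is a lower bound on $\|v\|_T^2$, and $\|v\|_T$ also reflects the information supplied by the other clusters. Their lower bound concerns the worst centers with a given separation, while ours is local. On the other hand, their result does not need distinct directions and allows $K$ of order $\log n$.
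\end{description}

\section{Conclusion}\label{sec:con}
Exact recovery in the Ih-GMM requires no control of the scale ratio, the condition number or the incoherence. For Gaussian noise and under Assumption~\ref{ass:main}, its threshold is $\gamma=1$, and this threshold is attained in polynomial time.

Some questions remain open. The sharp constant is proved here only for Gaussian noise with a common variance, and Assumption~\ref{ass:main}(b) excludes $K\gtrsim\log n$ at the threshold. Our algorithms are slower than the spectral method of \citep{qing}. We have neither optimized their constants nor tested them numerically. It would be useful to know whether a method without sample splitting reaches the same threshold.

\appendix
\section{Technical proofs}
By rescaling, we take $\sigma=1$ in the proofs of the three theorems. The auxiliary Lemmas~\ref{lem:conc}--\ref{lem:cloud} are proved in the next appendix. We often use the following fact. If $k\neq l$, $s,s'\ge0$, and $A$ meets both $\mathcal C_k$ and $\mathcal C_l$, then
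\begin{align}\label{eq:rep}
s\theta_k-s'\theta_l=P_Aa\quad\text{for some $a$ with}\quad\|a\|^2=\frac{s^2}{\tilde n_k(A)}+\frac{s'^2}{\tilde n_l(A)} .
\end{align}
Indeed, take $a_i=s\omega_i/\tilde n_k(A)$ on $A\cap\mathcal C_k$, $a_i=-s'\omega_i/\tilde n_l(A)$ on $A\cap\mathcal C_l$, and $a_i=0$ elsewhere.

We also use two standard Gaussian bounds.
\begin{itemize}
\item For a $q\times m$ standard Gaussian matrix, the largest singular value is at most $\sqrt q+\sqrt m+t$, and the $m$th is at least $\sqrt q-\sqrt m-t$. Each bound holds with probability at least $1-e^{-t^2/2}$ \citep{ds}.
\item A chi-squared variable with $p$ degrees of freedom is at least $p-2\sqrt{pu}$ with probability at least $1-e^{-u}$ \citep{lm}.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:rho}}
\begin{proof}
For (i), take $t=(s'-s)/(s+s')$. For (ii), write $sy-s'y'=\frac{s+s'}2[(1+t)y-(1-t)y']$ with $t=(s-s')/(s+s')$. The second claim of (ii) follows because $(1+t)s+(1-t)s'\ge2$ whenever $|t|\le1$ and $s,s'\ge1$. For (iii), the norm at a fixed $t$ changes by at most $(1+t)\|\xi\|+(1-t)\|\xi'\|$.
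\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
\begin{proof}
\emph{Step 1: every pair has a good round.} Let $z_i=k\ne l=z_j$, and fix $i'\in\mathcal C_k\setminus\{i\}$ and $j'\in\mathcal C_l\setminus\{j\}$. Call a round good for $(i,j)$ if $i,j,i',j'\in H$ and
\begin{align}\label{eq:good}
\min\{\tilde n_k(A),\tilde n_l(A),\tilde n_k(B),\tilde n_l(B)\}\ge\bar n/12 .
\end{align}
List the squared scales in $\mathcal C_k\setminus\{i,i'\}$ as $w_1\ge w_2\ge\cdots$. Then
\[
w_1+w_3+\cdots\ \ge\ w_2+w_4+\cdots\ \ge\ \tfrac12\sum_{m\ge2}w_m\ \ge\ \bar n/2 .
\]
The share of the first sum that falls in $A$ lies in $[0,1]$ and has mean $1/3$. It is therefore at least $1/6$ with probability at least $1/5$. The same holds for the share of the second sum that falls in $B$, and likewise for $\mathcal C_l$. These four events and the event $\{i,j,i',j'\in H\}$ involve disjoint sets of indices. So a round is good with probability at least $15^{-4}$. With $C_0=3\cdot15^4$, all pairs have a good round except with probability $n^2e^{-3L}\le\alpha/2$.

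Condition on such splits. Below we apply Lemmas~\ref{lem:conc}, \ref{lem:two} and~\ref{lem:pca} at most $O(Mn^4)$ times, with $u$ a large constant multiple of $L$. All their conclusions then hold together with probability at least $1-\alpha/2$.

\emph{Step 2: the noise in $\hat\rho$.} Each projector $\Psi$ used for a pair $(i,j)$ has rank at most two and is independent of $(\varepsilon_i,\varepsilon_j)$. By Lemma~\ref{lem:conc}, $\|\Psi\varepsilon_i\|$ and $\|\Psi\varepsilon_j\|$ are at most $C_2\sqrt L$. Lemma~\ref{lem:rho} gives
\[
\hat\rho_{ij}\le2C_2\sqrt L\quad\text{if }z_i=z_j,\qquad
\hat\rho_{ij}\ge\rho_1(\Psi\theta_k,\Psi\theta_l)-2C_2\sqrt L\quad\text{if }z_i=k\ne l=z_j .
\]
Fix a pair of the second kind and a good round for it. It suffices to show that $\rho_1(\Psi\theta_k,\Psi\theta_l)>4C_2\sqrt L$ for one of the two projectors built from $(i',j')$. Suppose that this fails for both.

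\emph{Step 3: undoing the projections.} For each choice of $\Pi$ there is then a vector $v=(1+t)\theta_k-(1-t)\theta_l$, with $|t|\le1$, such that $\|\Psi v\|\le4C_2\sqrt L$. By definition, $\|v\|\ge\Delta_*$. Conditionally on $X_A$ and $X_B$, apply Lemma~\ref{lem:two} to $Y=\Pi[x_{i'},x_{j'}]$. We have $\Pi v=\Pi[m_{i'},m_{j'}]a$ with $\|a\|\le2$, and $\Pi_Y\Pi v=\Psi v$. Hence
\[
\|\Pi v\|^2\lesssim L+\sqrt{L\operatorname{rank}\Pi}.
\]
For $\Pi=I_p$ this gives
\begin{align}\label{eq:first}
\Delta_*^2\lesssim L+\sqrt{pL}.
\end{align}
If $p\le L$, then \eqref{eq:first} already contradicts \eqref{eq:main} for large $C$. So assume $p>L$.

For $\Pi=QQ^\top$ we get $\|Q^\top v\|^2\lesssim L_K$. By \eqref{eq:rep}, \eqref{eq:good} and Lemma~\ref{lem:pca},
\[
\|\Pi_{X_A}v\|^2\lesssim b^2:=L_K+\zeta/\bar n,\qquad\text{where}\quad \zeta\lesssim L+\min\{n,\ \chi n+\sqrt{np}\}.
\]
Now apply Lemma~\ref{lem:two}, with the identity projector, to the matrix $Y$ whose columns are
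\[
\tilde n_k(A)^{-1/2}\sum_{m\in A\cap\mathcal C_k}\omega_mx_m\qquad\text{and}\qquad \tilde n_l(A)^{-1/2}\sum_{m\in A\cap\mathcal C_l}\omega_mx_m .
\]
Its noise columns are independent and satisfy \eqref{eq:subg}. Its mean is $F=[\tilde n_k(A)^{1/2}\theta_k,\ \tilde n_l(A)^{1/2}\theta_l]$, so $v=Fa$ with $\|a\|\lesssim\bar n^{-1/2}$. Also $\|\Pi_Yv\|\le\|\Pi_{X_A}v\|$ and $\bar n\ge1$. Therefore
\begin{align}\label{eq:second}
\Delta_*^2\lesssim b^2+b\sqrt{\frac p{\bar n}}\lesssim L_K+\sqrt{\frac{pL_K}{\bar n}}+\frac{\sqrt{np}+\chi n}{\bar n}.
\end{align}
In the last step we used $\zeta\lesssim L+\chi n+\sqrt{np}$ for the term $b^2$, and $\zeta\lesssim L+n$ for the other term. For large $C$, \eqref{eq:first} and \eqref{eq:second} together contradict \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:qing}}
\begin{proof}
Normalize by replacing $(\omega_i,\theta_k)$ with $(\omega_i/\omega_{\min},\omega_{\min}\theta_k)$. For the original centers, $\|(1+t)\theta_k-(1-t)\theta_l\|\ge\sqrt2\sigma_K(\Theta)$ and $\Delta\le\sqrt2\sigma_1(\Theta)$. Hence $\Delta_*\ge\omega_{\min}\Delta/\kappa$. Since $\sigma=C\eta$, $\bar n\ge\beta n/(4K)$ and $L_K\lesssim L+K$, condition \eqref{eq:cor} implies \eqref{eq:main}.

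If $\alpha=d^{-10}$, then $L\le11\log d$. The bracket in \eqref{eq:cor} is then at most a constant times $(K/\beta)(1+\sqrt{p/n})\log d$. Because $Kn_{\max}\ge n$ and $\kappa,R,\tau,\mu\ge1$, \eqref{eq:q1} implies \eqref{eq:cor}. The last condition in \eqref{eq:q2} gives $n^2\gg K^2/\beta^2$, that is, $n_{\min}\gg1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
Call $v=s\theta_k-s'\theta_l$, with $k\ne l$ and $s,s'\ge0$, a \emph{cross vector}. By Lemma~\ref{lem:rho}(ii),
\begin{align}\label{eq:cross}
\|v\|_T\ge(s+s')\Lambda/2 .
\end{align}
The function $f(x)=x/(x+p)$ is operator monotone on $[0,\infty)$, and $f(cx)\ge cf(x)$ for $0<c\le1$. So for positive semidefinite $S_1,S_2$ and $0<c\le1$,
\begin{align}\label{eq:mono}
S_1\succeq cS_2\quad\Longrightarrow\quad f(S_1)\succeq cf(S_2).
\end{align}

\emph{Step 1: the splits.} By Hoeffding's inequality and Assumption~\ref{ass:main}(a), with probability $1-o(1)$ every round satisfies
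\[
\tilde n_k(A)\ge(1-3\pi)\tilde n_k\quad\text{and}\quad\tilde n_k(B)\ge\pi\tilde n_k/2\qquad\text{for all }k .
\]
With probability at least $1-1/n$, every pair of indices lies in $H$ in some round. Condition on such splits.

\emph{Step 2: the projection retains $\|\cdot\|_T$.} Fix a round. Let $Y$ have the $K$ columns $\tilde n_k(A)^{-1/2}\sum_{i\in A\cap\mathcal C_k}\omega_ix_i$. Then $Y=F+W$, where $W$ is a standard Gaussian matrix and $FF^\top=\sum_k\tilde n_k(A)\theta_k\theta_k^\top\succeq(1-3\pi)S$. With probability at least $1-2/n$, the hypotheses of Lemma~\ref{lem:span}(ii) hold with $\lambda=p$ and $\nu=2\sqrt K+\sqrt{2\log n}\le4\sqrt n$.

A cross vector can be written as $Fa$ with $\|a\|\le2(s+s')/\sqrt{\tilde n}$. By \eqref{eq:rep}, it can also be written as $P_Ba'$ with $\|a'\|\le(s+s')\sqrt{2/(\pi\tilde n)}$. We combine Lemma~\ref{lem:span}(ii), \eqref{eq:mono}, the inclusion $\operatorname{col}(Y)\subseteq\operatorname{col}(X_A)$, and Lemma~\ref{lem:pca} with $u=\log n$. With probability $1-O(1/n)$, all cross vectors satisfy
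\[
\|Q^\top v\|\ge(1-3\pi)\|v\|_T-C(s+s')\sqrt{\frac n{\pi\tilde n}} .
\]
By \eqref{eq:cross} and Assumption~\ref{ass:main}(b), the last term is $o(\|v\|_T)$ uniformly. There are $O(\log n)$ rounds. So with probability $1-o(1)$, in every round,
\begin{align}\label{eq:retain}
\|Q^\top v\|\ge(1-\epsilon/2)\|v\|_T\qquad\text{for all cross vectors }v.
\end{align}

\emph{Step 3: cells.} In each round, divide $H$ into the nonempty cells
\[
\{i\in H\cap\mathcal C_k:\ m\delta\le\log\omega_i<(m+1)\delta\},\qquad k\in[K],\quad m=0,1,\dots.
\]
The cell of $i$ has at most $N_i$ elements. Over all rounds there are $O(K\log^4n)$ cells. Given $X_A$ and $X_B$, the vectors $\xi_i=Q^\top\varepsilon_i$, $i\in H$, are independent standard Gaussian vectors of dimension at most $K$. Since $C_1\ge20$, we have $K\log^4n\cdot e^{-h^2/64}\to0$. So the conclusions of Lemma~\ref{lem:cloud} hold in all cells with probability $1-o(1)$. The rest of the proof is deterministic, and $n$ is large.

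\emph{Step 4: each cell is connected.} Let $i,j$ lie in one cell with $\|\xi_i-\xi_j\|\le h/2$. The number $t=(\omega_j-\omega_i)/(\omega_i+\omega_j)$ satisfies $|t|\le\delta/2$ and $(1+t)m_i=(1-t)m_j$. Hence
\[
\rho_\delta(y_i,y_j)\le\|\xi_i-\xi_j\|+\tfrac\delta2(\|\xi_i\|+\|\xi_j\|)\le h/2+\delta(\sqrt{2\log n}+h)\le h .
\]
By Lemma~\ref{lem:cloud}(iii), each cell lies in one component of the graph built by the algorithm.

\emph{Step 5: no edge joins two clusters.} Let $z_i\ne z_j$ and put $g=\rho_\delta(u_i,u_j)\ge\Lambda$. By Lemma~\ref{lem:cloud}(i) and $\gamma\le1-\epsilon$, we have $\|\xi_i\|+\|\xi_j\|\le(1-\epsilon)g+2h$. Lemma~\ref{lem:rho}(iii) and \eqref{eq:retain} give
\[
\rho_\delta(y_i,y_j)\ge(1-\epsilon/2)g-(1+\delta)\big[(1-\epsilon)g+2h\big]\ge(\epsilon/2-\delta)\Lambda-4h>h,
\]
because $h=o(\Lambda)$.

\emph{Step 6: linkage.} By Steps 4 and 5, each component is a union of whole cells from one cluster. Its average noise is a convex combination of cell averages, so it has norm at most $h$ by Lemma~\ref{lem:cloud}(ii). Thus $\bar y_i$ is within $h$ of $\bar\omega_iQ^\top\theta_{z_i}$ for some $\bar\omega_i\ge1$. By Lemma~\ref{lem:rho} and \eqref{eq:retain}, $\hat\rho_{ij}\le2h$ if $z_i=z_j$, and $\hat\rho_{ij}\ge\Lambda/2-2h>2h$ otherwise. Single linkage therefore returns the true partition.
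\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
The proof of (i) uses label swaps, as is customary for block models \citep{abh}, and a Gaussian prior on the centers, as in \citep{ndaoud,chenyang}. Our prior is chosen to preserve the geometry of the given centers.

\begin{proof}[Proof of (i)]
\emph{Step 1: a hard subfamily.} Let $i_0\in\mathcal C_k$ and $j_0\in\mathcal C_l$ attain the maximum in \eqref{eq:gamma}, with $N:=N_{i_0}\ge N':=N_{j_0}$. Let $t$ attain $\rho_\delta(u_{i_0},u_{j_0})$, and let $G,G'$ be the sets counted by $N,N'$. Put $r=\sqrt{2\log N}+\sqrt{2\log N'}$. Then $r\ge\Lambda\to\infty$, so $N\to\infty$.

Reset all scales in $G$ to $(1+t)\omega_{i_0}$ and all scales in $G'$ to $(1-t)\omega_{j_0}$. Each scale changes by a factor in $[e^{-3\delta},e^{3\delta}]$. From now on, $P$, $S$ and $T$ refer to the modified model. Let $v$ be the common mean on $G$ minus the common mean on $G'$, and put $D=\|v\|_T>0$. By \eqref{eq:mono}, for large $n$,
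\begin{align}\label{eq:gap}
D\le e^{3\delta}r/(1+\epsilon)\le(1-\epsilon/3)r .
\end{align}
By \eqref{eq:rep} and Assumption~\ref{ass:main}(a), $v=Pa$ with $\|a\|=o(1)$. Lemma~\ref{lem:span}(i) gives
\begin{align}\label{eq:lev}
0\le\|v\|^2-D^2\le D\sqrt p\,\|a\| .
\end{align}

Draw a uniformly random $N$-element subset $J$ of $G\cup G'$. Give the indices in $J$ the label and scale of $G$, and give the other indices of $G\cup G'$ those of $G'$. The resulting signal matrix $P_J$ is a column permutation of $P$. The data are $X=\Gamma P_J+E$, where
\begin{itemize}
\item $\Gamma=I_p$ if $p\le\Lambda^2$;
\item $\Gamma$ has independent $\mathcal N(0,1/p)$ entries if $p>\Lambda^2$.
\end{itemize}
By the singular value bounds, this model lies in $\mathscr U$ with probability at least $1-2e^{-\Lambda/2}$. It therefore suffices to show that the Bayes probability of exact recovery tends to zero.

Fix an integer $m$. Let $\mathcal E$ be the event that at least $m$ other subsets have marginal likelihood at least that of the true $J$. On $\mathcal E$, the true $J$ has posterior probability at most $1/m$. A partition of $[n]$ is compatible with at most two values of $J$. Hence every estimator succeeds with probability at most $2/m+\mathbb P(\mathcal E^c)$. We show that $\mathbb P(\mathcal E)\to1$ for each fixed $m$.

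By symmetry we may take $J=G$. For $i\in G$ and $j\in G'$, let $\mathcal L_{ij}$ be the increase of the log marginal likelihood when $i$ and $j$ are swapped. We need $m$ pairs with $\mathcal L_{ij}>0$.

If $(g_i)$ are independent standard normal variables, then the $m$ smallest on $G$ equal $-\sqrt{2\log N}+O_{\mathbb P}(1)$, and the largest on $G'$ equals $\sqrt{2\log N'}+O_{\mathbb P}(1)$. So there are $m$ pairs $(i,j)\in G\times G'$ with
\begin{align}\label{eq:ext}
g_j-g_i\ge r-O_{\mathbb P}(1).
\end{align}

\emph{Step 2: the case $p\le\Lambda^2$.} Put $g_i=\langle\varepsilon_i,v\rangle/\|v\|$. Then
\[
\mathcal L_{ij}=-\langle x_i-x_j,v\rangle=\|v\|\,(g_j-g_i-\|v\|).
\]
By \eqref{eq:lev}, $\|v\|\le D+\Lambda\|a\|=D+o(r)$. Now \eqref{eq:gap} and \eqref{eq:ext} give $\mathbb P(\mathcal E)\to1$.

\emph{Step 3: the case $p>\Lambda^2$.} Given $J$, the rows of $X$ are independent $\mathcal N(0,\Sigma_J)$ vectors, where
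\[
\Sigma_J=I_n+P_J^\top P_J/p,\qquad \Sigma_J^{-1}=I_n-P_J^\top(S+pI_p)^{-1}P_J .
\]
The determinant of $\Sigma_J$ does not depend on $J$. Up to a term free of $J$, the log likelihood is therefore $\frac12\|XP_J^\top(S+pI_p)^{-1/2}\|_F^2$. A swap replaces $XP^\top$ by $XP^\top-(x_i-x_j)v^\top$. Hence
\begin{align}\label{eq:llr}
\mathcal L_{ij}=-\langle x_i-x_j,w\rangle+\frac q2\|x_i-x_j\|^2,
\end{align}
where
\[
c=P^\top(S+pI_p)^{-1}v,\qquad w=Xc,\qquad q=v^\top(S+pI_p)^{-1}v=\frac{\|v\|^2-D^2}p .
\]

We first bound the second term of \eqref{eq:llr}. We have $x_i-x_j\sim\mathcal N(0,(2+\|v\|^2/p)I_p)$. Use the chi-squared bound with $u=3\log N$, a union bound, and \eqref{eq:lev}. With probability at least $1-1/N$, all pairs in $G\times G'$ satisfy
\begin{align}\label{eq:quad}
\frac q2\|x_i-x_j\|^2\ge qp-2q\sqrt{3p\log N}\ge\|v\|^2-D^2-o(Dr).
\end{align}

For the first term, write $\Sigma=\Sigma_G$. Direct calculation gives $\Sigma c=P^\top v/p$ and $c^\top\Sigma c=D^2/p$. So $w\sim\mathcal N(0,D^2I_p/p)$ and $\|w\|^2=D^2(1+O_{\mathbb P}(p^{-1/2}))$. Regressing each row of $X$ on the corresponding entry of $w$ gives
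\[
X=D^{-2}wv^\top P+\tilde X .
\]
Here $\tilde X$ is independent of $w$, and its rows are independent centered Gaussian vectors with covariance
\[
\tilde\Sigma=I_n+p^{-1}P^\top(I_p-D^{-2}vv^\top)P .
\]
Put $g=\tilde X^\top w/\|w\|$, so that $g\sim\mathcal N(0,\tilde\Sigma)$. Then
\begin{align}\label{eq:lin}
\langle x_i-x_j,w\rangle=\|v\|^2\|w\|^2/D^2+\|w\|(g_i-g_j).
\end{align}

We check that \eqref{eq:ext} holds for this $g$. The matrix $P$ annihilates every vector that is supported on $G$ and sums to zero, and $\tilde\Sigma$ acts as the identity on such vectors. So the deviations of $(g_i)_{i\in G}$ from their average have the same law as for independent standard normal variables. The same is true on $G'$. The difference between the two averages is centered Gaussian with variance
\[
\frac1N+\frac1{N'}+\frac{\|v\|^2}p\Big(1-\frac{\|v\|^2}{D^2}\Big)\le2 .
\]
This proves \eqref{eq:ext}.

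Finally, \eqref{eq:lev} gives $\|v\|^2/\sqrt p\le D^2/\sqrt p+D\|a\|=o(Dr)$. The first term on the right of \eqref{eq:lin} is therefore $\|v\|^2+o_{\mathbb P}(Dr)$. Combining \eqref{eq:llr}, \eqref{eq:quad} and \eqref{eq:lin}, the $m$ pairs in \eqref{eq:ext} satisfy
\[
\mathcal L_{ij}\ge D\,\big(r-D-o_{\mathbb P}(r)\big).
\]
By \eqref{eq:gap}, $\mathbb P(\mathcal E)\to1$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take any sequence of models in $\mathscr U$, and mark its quantities by primes. Permutations play no role, so we ignore them. By Theorem~\ref{thm:sharp}, it suffices to verify Assumption~\ref{ass:main} and $\gamma'\le1-\epsilon/2$ along this sequence.

We first show that, uniformly over cross vectors $v=s\theta_k-s'\theta_l$,
\begin{align}\label{eq:stable}
\|\Gamma v\|_{T'}\ge(1-o(1))\|v\|_T .
\end{align}
By \eqref{eq:mono} we may assume here that the scales are unchanged, so that $P'=\Gamma P$ and $T'=P'(P'^\top P'+pI_n)^{-1}P'^\top$. Let $D=\|v\|_T$ and $c=P^\top(S+pI_p)^{-1}v$. Then $\langle v,Pc\rangle=D^2=\|Pc\|^2+p\|c\|^2$. The defining property of $\Gamma$ and the Cauchy--Schwarz inequality give
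\[
D^2-3\epsilon_n\|v\|D\le\langle\Gamma v,P'c\rangle\le\|\Gamma v\|_{T'}\big(\|P'c\|^2+p\|c\|^2\big)^{1/2}\le(1+\epsilon_n)D\,\|\Gamma v\|_{T'} .
\]
By Lemma~\ref{lem:span}(i), \eqref{eq:rep} and \eqref{eq:cross}, we have $\|v\|\le D+\sqrt p\,(s+s')\le D(1+2\sqrt p/\Lambda)$. Since $\epsilon_n\to0$ and $\epsilon_n\sqrt p=o(\Lambda)$, this proves \eqref{eq:stable}. After renormalizing the scales by the factor $e^{3\delta}$, we get $\Lambda'\ge(1-o(1))\Lambda$, and Assumption~\ref{ass:main} follows.

The indices counted by $N_i'$ have original log-scales within $7\delta$ of $\log\omega_i$. Cover this range by $14$ intervals of length $\delta$. One of these indices, say $i^\circ$, then satisfies $N_{i^\circ}\ge N_i'/14$. Thus $\sqrt{2\log N_i'}\le\sqrt{2\log N_{i^\circ}}+3$ and $\omega_i'=(1+O(\delta))\omega_{i^\circ}$.

Vectors $y,y'$ at an angle of at least $\varphi$ satisfy $\|y-y'\|\ge\sin(\varphi/2)(\|y\|+\|y'\|)$. As $\delta=o(\varphi)$, multiplying them by factors $1+O(\delta)$ changes their distance by a factor $1+o(1)$. With \eqref{eq:stable}, this gives
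\[
\rho_\delta(u_i',u_j')\ge(1-o(1))\|u_{i^\circ}-u_{j^\circ}\|\ge(1-o(1))\rho_\delta(u_{i^\circ},u_{j^\circ})\qquad\text{for }z_i\neq z_j .
\]
Hence $\gamma'\le(1+o(1))(\gamma+6/\Lambda)\le1-\epsilon/2$ for large $n$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:orth}}
\begin{proof}
Each $\theta_k$ is an eigenvector of $S$ with eigenvalue $\tilde n_k\Delta^2/2$. So the vectors $T^{1/2}\theta_k/\sigma$ are orthogonal, and their squared norms are $(1+o(1))\psi(\Delta)/2$, where
\[
\psi(\Delta)=\frac{\tilde n\Delta^4}{\sigma^2(\tilde n\Delta^2+2p\sigma^2)} .
\]
Hence $\Lambda^2=(1+o(1))\psi(\Delta)$. We always have $\gamma\le\sqrt{8\log n}/\Lambda$. The two groups with $\omega_i\le e^\delta$ attain this bound up to a factor $1+o(1)$.

One checks that $\psi(\bar\Delta)=8\log n$, and that $\psi(c\bar\Delta)/\psi(\bar\Delta)$ lies between $c^2$ and $c^4$. Thus $\Lambda^2\asymp\log n$, and Assumption~\ref{ass:main}(b) holds. Moreover $\gamma\le1/c+o(1)$ if $c>1$, and $\gamma\ge1/c-o(1)$ if $c<1$. Theorem~\ref{thm:lower} completes the proof.
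\end{proof}

\section{Technical lemmas}
Throughout this appendix, $\sigma=1$ and $u\ge1$.

\begin{lem}\label{lem:conc}
Let $W$ have $m$ independent columns satisfying \eqref{eq:subg}. Let $\Pi$ and $\Pi'$ be fixed orthogonal projectors on $\mathbb R^p$ and $\mathbb R^m$, of ranks at most $q$ and $q'$. Each of the following holds with probability at least $1-2e^{-u}$:
\[
\|\Pi W\Pi'\|\le C\sqrt{q+q'+u},\qquad\|\Pi(WW^\top-\mathbb EWW^\top)\Pi\|\le C\big(\sqrt{m(q+u)}+q+u\big).
\]
\end{lem}
\begin{proof}
For fixed unit vectors $x,y$, the variable $x^\top Wy$ is sub-Gaussian with parameter one. Also, $\|W^\top x\|^2$ is a sum of $m$ independent variables of bounded sub-exponential norm. Apply the sub-Gaussian tail bound to the first variable and Bernstein's inequality to the second. Then take a union bound over $1/4$-nets of the unit spheres in the two ranges. These nets have at most $9^q$ and $9^{q'}$ points, and they determine both norms up to a factor of two \citep[Section~4.4]{vershynin}.
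\end{proof}

The next lemma is deterministic. It shows that projecting onto a noisy span retains the shrunken norm, whatever the conditioning of the signal.

\begin{lem}\label{lem:span}
Let $F$ be a matrix, $\lambda>0$, $v=Fa$ and $D^2=v^\top FF^\top(FF^\top+\lambda I)^{-1}v$.
\begin{itemize}
\item[(i)] $0\le\|v\|^2-D^2\le D\sqrt\lambda\,\|a\|$.
\item[(ii)] If $Y=F+W$, $\|\Pi_FW\|\le\nu$ and $\|W\|\le\sqrt\lambda+\nu$, then $\|\Pi_Yv\|\ge D-3\nu\|a\|$.
\end{itemize}
\end{lem}
\begin{proof}
Put $c=F^\top(FF^\top+\lambda I)^{-1}v$. Then
\[
\|c\|\le\|a\|,\qquad\langle v,Fc\rangle=D^2=\|Fc\|^2+\lambda\|c\|^2,\qquad\|v\|^2-D^2=\lambda\langle a,c\rangle\ge0 .
\]
Since $\sqrt\lambda\|c\|\le D$, part (i) follows. These relations also give
\[
\|v\|^2\|c\|^2\le D^2\|c\|^2+\lambda\|c\|^3\|a\|\le2D^2\|a\|^2 .
\]
Let $x=\sqrt2\nu\|a\|$. Both $v$ and $Fc$ lie in $\operatorname{col}(F)$, so
\begin{align*}
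\langle v,Yc\rangle&\ge D^2-\nu\|v\|\|c\|\ge D(D-x),\\
\|Yc\|^2&\le D^2+2\nu\|c\|\big(\|Fc\|+\sqrt\lambda\|c\|\big)+\nu^2\|c\|^2\le(D+x)^2 .
\end{align*}
If $D\le x$, there is nothing to prove. Otherwise $\|\Pi_Yv\|\ge\langle v,Yc\rangle/\|Yc\|\ge D(D-x)/(D+x)\ge D-2x$, and $2\sqrt2<3$.
\end{proof}

\begin{lem}\label{lem:two}
Let $\Pi$ be a fixed orthogonal projector of rank at most $q$, where $q\ge1$. Let $Y=F+\Pi W$, where $F=\Pi F$ is fixed and $W$ has two independent columns satisfying \eqref{eq:subg}. With probability at least $1-4e^{-u}$, every $v=Fa$ satisfies
\[
\|v\|^2\lesssim b^2+b\sqrt q\,\|a\|,\qquad\text{where } b=\|\Pi_Yv\|+\sqrt u\,\|a\| .
\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem:conc}, the hypotheses of Lemma~\ref{lem:span}(ii) hold for the noise $\Pi W$, with $\sqrt\lambda=C\sqrt q$ and $\nu=C\sqrt{4+u}$. That part gives $D\lesssim b$. Now use Lemma~\ref{lem:span}(i).
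\end{proof}

\begin{lem}\label{lem:pca}
Fix disjoint $A,B\subseteq[n]$. Put $Q=Q(A,B)$, $q=\min\{n,p\}$ and $\zeta=\chi n+\sqrt{n(q+u)}+u$. With probability at least $1-4e^{-u}$, every $v=P_Ba$ satisfies
\[
\|Q^\top v\|\ge\|\Pi_{X_A}v\|-C\sqrt\zeta\,\|a\| .
\]
\end{lem}
\begin{proof}
Condition on $X_A$ and write $\Pi=\Pi_{X_A}$, which has rank at most $q$. If $\operatorname{rank}\Pi\le K$, then $QQ^\top=\Pi$ and the claim is trivial. Otherwise, let $\Pi'$ be the projector onto the row space of $P_B$. It has rank at most $\min\{K,q\}$.

As in \citep{zhouchen}, we absorb part of the noise into the low-rank term. Let $Y=\Pi X_B\Pi'=\Pi P_B+\Pi E_B\Pi'$. Since $X_B(I-\Pi')=E_B(I-\Pi')$,
\[
\Pi X_BX_B^\top\Pi=YY^\top+\Pi E_BE_B^\top\Pi-\Pi E_B\Pi'E_B^\top\Pi=:YY^\top+s\Pi+\Xi ,
\]
where $s$ is chosen so that $\|\mathbb EE_BE_B^\top-sI_p\|\le\chi n$. By Lemma~\ref{lem:conc} and $q\le\sqrt{nq}$, we have $\|\Pi E_B\Pi'\|^2\lesssim\zeta$ and $\|\Xi\|\lesssim\zeta$.

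Because $\operatorname{rank}Y\le K$, Weyl's inequality bounds the $(K+1)$th eigenvalue of this operator on $\operatorname{col}(X_A)$ by $s+\|\Xi\|$. So every unit vector $x\in\operatorname{col}(X_A)$ with $Q^\top x=0$ satisfies $\|Y^\top x\|^2\le2\|\Xi\|$. Therefore
\[
\|(\Pi-QQ^\top)P_B\|\le\sqrt{2\|\Xi\|}+\|\Pi E_B\Pi'\|\lesssim\sqrt\zeta ,
\]
and the triangle inequality gives the claim.
\end{proof}

The connectivity of a Gaussian sample in fixed dimension was studied by Penrose \citep{penrose}. We need a cruder bound that is uniform in the sample size and the dimension.

\begin{lem}\label{lem:cloud}
Let $\xi_1,\dots,\xi_N$ be independent $\mathcal N(0,I_r)$ vectors, where $N,r\ge1$, and let $h\ge16\sqrt r$. With probability at least $1-3e^{-h^2/64}$:
\begin{itemize}
\item[(i)] $\max_i\|\xi_i\|\le\sqrt{2\log N}+h$;
\item[(ii)] $\|N^{-1}\sum_i\xi_i\|\le h$;
\item[(iii)] the graph that joins $i$ and $j$ when $\|\xi_i-\xi_j\|\le h/2$ is connected.
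\end{itemize}
\end{lem}
\begin{proof}
We have $\mathbb P(\|\xi_1\|>\sqrt r+t)\le e^{-t^2/2}$ and $\sqrt r\le h/2$. So (i) and (ii) each fail with probability at most $e^{-h^2/8}$.

For (iii), put $b=h/8$ and let $\phi$ be the standard Gaussian density. For $\|x\|>2b$, let $\mathcal B_x$ be the ball of radius $b$ centered at $(1-2b/\|x\|)x$. Its points lie within $3b$ of $x$ and have norm at most $\|x\|-b$. If $V$ is the volume of such a ball, its Gaussian measure satisfies
\[
q(x)\ge V\phi(x)e^{b\|x\|-b^2/2}\ge V\phi(x)e^{3b\|x\|/4}.
\]
Call $i$ stranded if $\|\xi_i\|>2b$ and $\mathcal B_{\xi_i}$ contains no sample point. Since $Nq(1-q)^{N-1}\le1$ for $q\in[0,1]$, the expected number of stranded indices is
\[
\int_{\|x\|>2b}N(1-q(x))^{N-1}\phi(x)\,dx\le\frac1V\int_{\|x\|>2b}e^{-3b\|x\|/4}dx=\int_2^\infty rs^{r-1}e^{-3b^2s/4}ds\le e^{-b^2}.
\]
The last step uses $rs^{r-1}\le e^{rs}$ and $b^2\ge4r$.

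If no index is stranded, then from any sample point we can follow edges that reduce the norm by at least $b$, until we reach the ball of radius $2b$ about the origin. Any two sample points in that ball are within $4b=h/2$ of each other. So the graph is connected.
\end{proof}

\end{document}
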